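\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[english]{babel}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,enumitem}
\usepackage[a4paper,margin=2.5cm]{geometry}
\usepackage[hidelinks]{hyperref}

\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Ker}{Ker}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{coro}[thm]{Corollary}
\newtheorem{lemma}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{rmk}[thm]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\mc}{\mathcal}
\newcommand{\HH}{\mathscr H}
\newcommand{\ve}{\varepsilon}
\newcommand{\di}{\,\mathrm d}
\newcommand{\id}{\mathrm{id}}
\allowdisplaybreaks

\begin{document}

\title{\textsc{\Large\textbf{A Direct Proof of the Central Limit Theorem for Observables of Mean Field Neural Networks}}}
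\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Descours and Lacour showed that a Fréchet differentiable observable of a wide shallow network, trained by noisy mini-batch stochastic gradient descent, has Gaussian fluctuations at each fixed time. Their proof rests on a trajectorial law of large numbers, a trajectorial central limit theorem, and a separate study of the limiting stochastic equation. We prove their theorem in full from the training recursion, with none of these three results. Testing the finite network against the solution of a linear backward equation gives an identity that we use twice. With Gronwall's lemma, it bounds the fluctuations. With this bound, it reduces them to a sum of independent real random variables. Lyapunov's theorem then gives the convergence, the Gaussian character of the limit and its covariance at once. The argument needs no path space, Wasserstein estimate, Hilbert--Schmidt embedding or martingale limit theorem.
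\end{abstract}

\smallskip
{\footnotesize\textbf{Mathematics Subject Classification (MSC2020):} 68T07, 60F05, 60B12.}

\section{Introduction}

A network with one hidden layer of $N$ neurons is described by the empirical measure of its $N$ parameter vectors in $\R^d$. Let $\mu^N_t$ be this measure after $\lfloor Nt\rfloor$ steps of stochastic gradient descent (SGD). For large $N$ it is close to a deterministic measure $\bar\mu_t$, see for instance the work by S.Mei, A.Montanari \& P.-M.Nguyen~\cite{MMN}. The rescaled error
\[
 \eta^N_t:=\sqrt N\,(\mu^N_t-\bar\mu_t)
\]
was studied by J.Sirignano \& K.Spiliopoulos~\cite{SS} and, with mini-batches and an added noise of size $N^{-\beta}$, by A.Descours, A.Guillin, M.Michel \& B.Nectoux~\cite{DGMN}.

Predictions, losses and other quantities computed from the network are functions $\Phi(\mu^N_t)$. Their fluctuations are the subject of the main theorem of A.Descours \& G.Lacour~\cite[Theorem~1]{DL}, of which we give a simpler proof. We include the existence of $\bar\eta_t$ in the statement because we prove it too. The model, the spaces and the assumptions are described in Sections~\ref{sec:model} and~\ref{sec:prelim}.

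\begin{thm}[Gaussian fluctuations of observables]\label{thm:main}
Suppose that \ref{A1}--\ref{A6} hold and that $\beta>\frac34$. Let $J_0\geq4\lceil d/2\rceil+8$, $j_0=\lceil d/2\rceil+2$ and $\HH:=\mc H^{-J_0+1,j_0}(\R^d)$. For each $t\geq0$, the sequence $\eta^N_t$ converges in law in $\HH$ to a centered Gaussian variable $\bar\eta_t$. For every map $\Phi:\HH\to\R^p$ that is Fréchet differentiable at $\bar\mu_t$,
\[
 \sqrt N\big(\Phi(\mu^N_t)-\Phi(\bar\mu_t)\big)\xrightarrow[N\to\infty]{\mathscr L}D\Phi(\bar\mu_t)\bar\eta_t .
\]
The limit is a centered Gaussian vector with covariance matrix
\[
 \Sigma^\Phi_{i,j}(t)=\Cov\big(D\Phi_i(\bar\mu_t)\bar\eta_t,\,D\Phi_j(\bar\mu_t)\bar\eta_t\big).
\]
\end{thm}

The explicit covariance of \cite[Corollary~2]{DL} comes out of the same computation. Below, $Q$ is defined in~\eqref{eq:Q}, and $f^\varphi$ solves the backward equation~\eqref{eq:backward} with value $\varphi$ at time $t$.

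\begin{coro}\label{coro:cov}
In the setting of Theorem~\ref{thm:main}, suppose that $D\Phi_i(\bar\mu_t)=\langle\varphi_i,\cdot\rangle$ with $\varphi_i\in\mc C_b^\infty(\R^d)$ for each $i$. Then
\[
 \Sigma^\Phi_{i,j}(t)=\Cov_{\mu_0}\big(f^{\varphi_i}_0,f^{\varphi_j}_0\big)+\alpha^2\,\E\Big[\frac1{|B_\infty|}\Big]\int_0^t\Cov_\pi\big(Q[f^{\varphi_i}_s,\bar\mu_s],Q[f^{\varphi_j}_s,\bar\mu_s]\big)\di s .
\]
\end{coro}

The passage from $\eta^N_t$ to $\Phi(\mu^N_t)$ is the classical Delta method, see the book by A.van der Vaart~\cite[Theorem~20.8]{vdV}. In \cite{DL} it goes through a joint convergence lemma and a Skorokhod representation on a product of path spaces. Slutsky's lemma suffices, as our last step recalls. The substance of the theorem is thus the convergence of $\eta^N_t$ to a Gaussian limit, which \cite{DL} takes from two earlier papers.

The first is the 76-page article \cite{DGMN}. It proves a law of large numbers by compactness in a space of Wasserstein-valued paths. It then proves tightness of the fluctuation paths along a chain of Hilbert--Schmidt embeddings, identifies their martingale part in the limit, and establishes uniqueness for a stochastic evolution equation. The second is the work by A.Descours, A.Guillin, G.Lacour, M.Michel, B.Nectoux \& P.Stos~\cite{DGLMNS}. It shows that the noise in this equation is independent of the initial condition, and then obtains Gaussianity by testing the equation against solutions of a backward transport equation.

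We apply the backward equation before letting $N$ tend to infinity. The drift of SGD is a quadratic polynomial in the empirical measure, and the backward equation cancels its linearization at $\bar\mu$. Up to a negligible error, this leaves
\[
 \langle\varphi,\eta^N_t\rangle=\text{initial fluctuation}+\text{mini-batch noise}+N^{-1/2}\times\text{a term quadratic in }\eta^N .
\]
Since $N^{-1/2}\eta^N$ has total variation at most $2$, the last term is at most linear in $\eta^N$, and Gronwall's lemma bounds the fluctuations. This bound shows in turn that the last term vanishes in the limit, and that the mini-batch noise may be evaluated along $\bar\mu$. What remains is a sum of independent variables. Applied to Fourier modes, the same bound gives tightness in $\HH$. One identity therefore replaces all three imported theorems. We do not recover the convergence of whole trajectories proved in \cite{DGMN}, which is not part of Theorem~\ref{thm:main}.

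The ingredients have precedents. The backward equation and the variance formula are those of~\cite{DGLMNS}, and related dual equations appear in the works by Z.Wang, X.Zhao \& R.Zhu~\cite{WZZ} and by S.Bourguin \& K.Spiliopoulos~\cite{BS}. For interacting diffusions, the use of a backward equation on the finite system goes back at least to K.Oelschläger~\cite{Oe}, and B.Jourdain \& A.Tse~\cite{JT} use an equation on the space of measures to the same end. Closest in method is the work by M.Podolskij \& F.Wunderlich~\cite{PW} on one-dimensional elliptic diffusions. They derive a martingale representation from a nonlocal parabolic equation, and control its second order remainder by a fluctuation bound. For networks trained by gradient flow, Z.Chen, G.Rotskoff, J.Bruna \& E.Vanden-Eijnden~\cite{CRBV} describe the fluctuations through characteristics and a Volterra equation. The Taylor expansion of an SGD step is as in \cite{SS,DGMN}, and tightness from second moments in a negative Sobolev norm is standard, see the work by B.Fernandez \& S.Méléard~\cite{FM}. Our contribution is to combine these ideas into a short and complete proof for the discrete noisy algorithm.

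Section~\ref{sec:model} describes the dynamics. Section~\ref{sec:prelim} gives the assumptions and two elementary deterministic lemmas, and Section~\ref{sec:proofs} proves Theorem~\ref{thm:main} and Corollary~\ref{coro:cov}. Appendix~\ref{app} covers the weakest reading of the independence assumption on the noise. It also records a short proof of the identifiability criterion of \cite{DL}, a separate result that does not involve the dynamics.

\section{The training dynamics and its mean-field limit}\label{sec:model}

The data $(x,y)\in\mc X\times\R$ have law $\pi$, and $\E_\pi$ denotes integration in $(x,y)$ only. We write $\sigma_x:=\sigma^*(\cdot,x)$, where $\sigma^*:\R^d\times\mc X\to\R$ is the activation function, and $\langle g,\mu\rangle:=\int g\di\mu$. At step $k$ the algorithm receives a batch $B_k=((x_k^j,y_k^j))_{1\leq j\leq|B_k|}$ of random size $|B_k|\geq1$. The empirical measures of the batch and of the parameters are
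\[
 \pi_k:=\frac1{|B_k|}\sum_{j=1}^{|B_k|}\delta_{(x_k^j,y_k^j)},\qquad \nu_k:=\frac1N\sum_{i=1}^N\delta_{W_k^i},\qquad\mu^N_t:=\nu_{\lfloor Nt\rfloor}.
\]
For the quadratic loss and a learning rate $\alpha>0$, the update is
\begin{equation}\label{eq:sgd}\tag{SGD}
 W^i_{k+1}=W^i_k+\frac\alpha N\int\big(y-\langle\sigma_x,\nu_k\rangle\big)\nabla\sigma_x(W^i_k)\di\pi_k(x,y)+\frac{\ve^i_k}{N^\beta}.
\end{equation}
For a test function $g$ and a probability measure $\mu$, put
\begin{equation}\label{eq:Q}
 Q[g,\mu](x,y):=\big(y-\langle\sigma_x,\mu\rangle\big)\langle\nabla g\cdot\nabla\sigma_x,\mu\rangle .
\end{equation}
The mean-field limit is the weakly continuous curve of probability measures that satisfies
\begin{equation}\label{eq:mf}
 \langle g,\bar\mu_t\rangle=\langle g,\mu_0\rangle+\alpha\int_0^t\E_\pi Q[g,\bar\mu_s]\di s,\qquad g\in\mc C_b^\infty(\R^d),\quad t\geq0 .
\end{equation}
Its existence and uniqueness are discussed in Section~\ref{ssec:ass}. Expanding the product~\eqref{eq:Q} around $\bar\mu_s$ gives the exact formula
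\begin{equation}\label{eq:expand}
 \alpha\,\E_\pi\big[Q[g,\mu]-Q[g,\bar\mu_s]\big]=\langle L_sg,\mu-\bar\mu_s\rangle-\alpha\,\E_\pi\big[\langle\sigma_x,\mu-\bar\mu_s\rangle\langle\nabla g\cdot\nabla\sigma_x,\mu-\bar\mu_s\rangle\big],
\end{equation}
where $L_sg:=b_s\cdot\nabla g+K_sg$, with
\[
 b_s:=\alpha\,\E_\pi\big[(y-\langle\sigma_x,\bar\mu_s\rangle)\nabla\sigma_x\big],\qquad K_sg:=-\alpha\,\E_\pi\big[\langle\nabla g\cdot\nabla\sigma_x,\bar\mu_s\rangle\,\sigma_x\big].
\]

\section{Preliminary results}\label{sec:prelim}

\subsection{Functional framework}

We write $\|g\|_m:=\max_{|\gamma|\leq m}\sup|D^\gamma g|$ for the norm of $\mc C_b^m=\mc C_b^m(\R^d)$, and $\|\cdot\|_{L^q}$ for norms of random variables. Set $J:=J_0-1$. The separable Hilbert space $\HH$ is the dual of $\mc H^{J,j_0}$, the completion of $\mc C_c^\infty(\R^d)$ for the norm
\[
 \|g\|^2_{\mc H^{J,j_0}}:=\sum_{|\gamma|\leq J}\int_{\R^d}\frac{|D^\gamma g(w)|^2}{1+|w|^{2j_0}}\di w .
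\]
We use only that $J>3+d/2$ and $j_0>d/2$. By truncation, the latter gives $\mc C_b^\infty\subset\mc H^{J,j_0}$ with $\|g\|_{\mc H^{J,j_0}}\leq C\|g\|_J$.

For $R>0$ and $\omega\in\Z^d$, let $e_\omega(w):=\exp(\mathrm i\,\omega\cdot w/R)$. For a finite signed measure $\lambda$, let
\[
 F_R(\lambda):=\sum_{\omega\in\Z^d}(1+|\omega|)^{2-2J}|\langle e_\omega,\lambda\rangle|^2 .
\]

\begin{lemma}[Compact sets]\label{lem:compact}
The finite signed measures supported in $\{|w|\leq R\}$ belong to $\HH$. For each $A>0$, those with $F_R(\lambda)\leq A$ form a relatively compact subset of $\HH$.
\end{lemma}

\begin{proof}
Take a smooth $\chi$ equal to $1$ on $\{|w|\leq R\}$ and supported in $\{|w|\leq2R\}$. This last ball lies inside a period cell of the functions $e_\omega$. For $g\in\mc C_c^\infty$, expand $\chi g=\sum_\omega c_\omega e_\omega$ on that cell. Parseval's identity gives $\sum_\omega(1+|\omega|)^{2J}|c_\omega|^2\leq C_R\|g\|^2_{\mc H^{J,j_0}}$. Since $\langle g,\lambda\rangle=\sum_\omega c_\omega\langle e_\omega,\lambda\rangle$, the Cauchy--Schwarz inequality yields
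\[
 \|\lambda\|^2_\HH\leq C_R\sum_{\omega\in\Z^d}(1+|\omega|)^{-2J}|\langle e_\omega,\lambda\rangle|^2<\infty .
\]
Apply this to the difference of two measures with $F_R\leq A$. The frequencies $|\omega|>\Omega$ contribute at most $4C_RA/\Omega^2$, and the finitely many other coefficients are bounded. The set is therefore totally bounded.
\end{proof}

\subsection{Assumptions and classical tools}\label{ssec:ass}

Let $\mc F_k$ be the $\sigma$-algebra generated by the $W_0^i$ and by the $B_l$ and $\ve_l^i$ with $l<k$, for $1\leq i\leq N$. The assumptions are those of \cite{DL}, except that fewer moments of $y$ are required.

\begin{enumerate}[label=\textbf{A\arabic*}]
\item\label{A1} (Data). The samples $(x_k^j,y_k^j)$, $k\geq0$, $j\geq1$, are i.i.d.\ with law $\pi$, and $\E_\pi|y|^4<\infty$. For each $k$, the size $|B_k|$, the sequence $(x_k^j,y_k^j)_{j\geq1}$ and $\mc F_k$ are independent.
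\item\label{A2} (Activation). $\sigma^*\in\mc C_b^\infty(\R^d\times\mc X)$.
\item\label{A3} (Initialization). The $W_0^i$ are i.i.d.\ with law $\mu_0$.
\item\label{A4} (Noise). The $\ve_k^i$ are i.i.d.\ with law $\mc N(0,I_d)$, and each $\ve_k^i$ is independent of $\mc F_k$.
\item\label{A5} (Support). The measure $\mu_0$ has compact support.
\item\label{A6} (Batch size). Almost surely, $|B_k|\to|B_\infty|$ as $k\to\infty$.
\end{enumerate}

We fix a horizon $T>0$. Constants $C$ may depend on $T$ and on the model, but not on $N$, on times in $[0,T]$, or on test functions. By~\ref{A2},
\begin{equation}\label{eq:Qbound}
 |Q[g,\mu](x,y)|\leq C(1+|y|)\|g\|_1 .
\end{equation}
By~\ref{A6} and dominated convergence, $\kappa_k:=\E[1/|B_k|]\leq1$ tends to $\kappa:=\E[1/|B_\infty|]$.

A solution of~\eqref{eq:mf} is given by the usual method of characteristics. The differential equation
\[
 \dot h_t=\alpha\,\E_\pi\big[\big(y-\langle\sigma_x\circ(\id+h_t),\mu_0\rangle\big)(\nabla\sigma_x)\circ(\id+h_t)\big],\qquad h_0=0,
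\]
has a globally Lipschitz right-hand side on the Banach space $\mc C_b(\R^d,\R^d)$. By the chain rule, the image of $\mu_0$ under $\id+h_t$ solves~\eqref{eq:mf}, and it has compact support by~\ref{A5}. Uniqueness will follow from estimate~\eqref{eq:apriori}, whose proof applies to any weakly continuous solution.

We use three classical limit theorems, for which we refer to the books by P.Billingsley~\cite[Theorem~27.3]{B1} and \cite[Theorems~5.1 and~3.1]{B2}.
\begin{itemize}
\item \emph{Lyapunov.} Finite sums of independent centered real variables converge in law to $\mc N(0,V)$ if the total variance tends to $V\geq0$ and the sum of the fourth moments tends to $0$.
\item \emph{Prokhorov.} A tight sequence of laws on a metric space has a weakly convergent subsequence.
\item \emph{Slutsky.} Adding a term that tends to $0$ in probability does not change a limit in law.
\end{itemize}

\subsection{The backward equation}

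\begin{lemma}\label{lem:backward}
For $t\in[0,T]$ and $\varphi\in\mc C_b^\infty$, the equation
\begin{equation}\label{eq:backward}
 \partial_sf_s+L_sf_s=0\quad(0\leq s\leq t),\qquad f_t=\varphi,
\end{equation}
has a unique solution $f=f^\varphi$ in $\bigcap_m\mc C^1([0,t],\mc C_b^m)$. It is linear in $\varphi$, and
\[
 \|f_s\|_m\leq C_m\|\varphi\|_m\quad(m\geq1),\qquad\|\partial_sf_s\|_1\leq C\|\varphi\|_2 .
\]
\end{lemma}

\begin{proof}
Let $g\in\mc C_b^\infty$. By~\ref{A2} and dominated convergence, $b_s$ and $K_sg$ are continuous in $s$ with values in each $\mc C_b^m$, and $\|K_sg\|_m\leq C_m\|g\|_1$. Let $X_{s,r}$ be the flow defined by $\partial_rX_{s,r}=b_r\circ X_{s,r}$ and $X_{s,s}=\id$. Differentiating this equation and using Gronwall's lemma, we see that each spatial derivative of $X_{s,r}$ of positive order is bounded, uniformly in $s,r\in[0,T]$. Thus $P_{s,r}g:=g\circ X_{s,r}$ satisfies
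\[
 \|P_{s,r}g\|_m\leq C_m\|g\|_m,\qquad\partial_rP_{s,r}g=P_{s,r}(b_r\cdot\nabla g),\qquad\partial_sP_{s,r}g=-b_s\cdot\nabla P_{s,r}g .
\]
In particular $P_{s,r}g$ is continuous in $(s,r)$ with values in each $\mc C_b^m$, and \eqref{eq:backward} is equivalent to Duhamel's formula
\[
 f_s=P_{s,t}\varphi+\int_s^tP_{s,r}K_rf_r\di r .
\]
For each $m\geq1$, the $j$-th iterate of the integral operator is bounded by $(C_mT)^j/j!$ in the norm $\sup_s\|f_s\|_m$. The Neumann series therefore converges in all these norms. This gives existence, uniqueness, linearity and the first bound. The second bound follows from~\eqref{eq:backward}.
\end{proof}

\section{Proofs of the results}\label{sec:proofs}

Let $t\in[0,T]$ and $n:=\lfloor Nt\rfloor$. Given random functions $v_k(x,y)$, $k<n$, with $v_k$ determined by $\mc F_k$ and $\E\,\E_\pi v_k^2<\infty$, define
\[
 M[v]:=\frac\alpha{\sqrt N}\sum_{k<n}\langle v_k,\pi_k-\pi\rangle .
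\]
Conditionally on $\mc F_k$ and $|B_k|$, the $k$-th term is an average of $|B_k|$ centered i.i.d.\ variables, by~\ref{A1}. It is also $\mc F_{k+1}$-measurable. The terms are thus orthogonal, and
\begin{equation}\label{eq:iso}
 \E\,M[v]^2=\frac{\alpha^2}N\sum_{k<n}\kappa_k\,\E\Var_\pi(v_k)\leq C\max_{k<n}\E\,\E_\pi v_k^2 .
\end{equation}
For $\varphi\in\mc C_b^\infty$, let $f$ solve~\eqref{eq:backward}, and set
\[
 g_k:=f_{(k+1)/N},\qquad u_k:=Q[g_k,\nu_k],\qquad\theta_N:=N^{-1/2}+N^{3/4-\beta}.
\]
Note that $\theta_N\to0$ because $\beta>\frac34$. Here is the identity announced in the introduction.

\begin{lemma}[Duality at finite width]\label{lem:identity}
We have
\begin{equation}\label{eq:identity}
 \langle\varphi,\eta^N_t\rangle=\langle f_0,\eta^N_0\rangle+M[u]-\frac\alpha{\sqrt N}\int_0^t\E_\pi\big[\langle\sigma_x,\eta^N_s\rangle\langle\nabla f_s\cdot\nabla\sigma_x,\eta^N_s\rangle\big]\di s+\rho,
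\end{equation}
where $\|\rho\|_{L^2}\leq C\theta_N\|\varphi\|_2$.
\end{lemma}

\begin{proof}
The path $\mu^N$ is piecewise constant and jumps from $\nu_k$ to $\nu_{k+1}$ at time $(k+1)/N$. Hence
\begin{equation}\label{eq:telescope}
 \langle\varphi,\mu^N_t\rangle-\langle f_0,\mu^N_0\rangle=\int_0^t\langle\partial_sf_s,\mu^N_s\rangle\di s+\sum_{k<n}\langle g_k,\nu_{k+1}-\nu_k\rangle .
\end{equation}
The gradient term in~\eqref{eq:sgd} is bounded, for all $i$, by $CY_k/N$, where $Y_k:=\langle1+|y|,\pi_k\rangle$. By~\ref{A1} and Jensen's inequality, $\|Y_k\|_{L^4}\leq C$. So $\|W^i_{k+1}-W^i_k\|_{L^4}\leq C(N^{-1}+N^{-\beta})$, and Taylor's formula gives
\[
 \sum_{k<n}\langle g_k,\nu_{k+1}-\nu_k\rangle=\frac\alpha N\sum_{k<n}\E_\pi u_k+\frac{M[u]}{\sqrt N}+\frac S{N^{1+\beta}}+\tau,
\]
where
\begin{equation}\label{eq:S}
 S:=\sum_{k<n}\sum_{i=1}^N\nabla g_k(W_k^i)\cdot\ve_k^i,\qquad\|\tau\|_{L^2}\leq C(N^{-1}+N^{1-2\beta})\|\varphi\|_2 .
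\end{equation}
In the usual setting, where the whole vector $(\ve_k^i)_{i\leq N}$ is independent of $\mc F_k$, the $nN$ terms of $S$ are orthogonal and $\|S\|_{L^2}\leq CN\|\varphi\|_1$. We need only $\|S\|_{L^2}\leq CN^{5/4}\|\varphi\|_2$, which holds even if \ref{A4} is read one index $i$ at a time (Lemma~\ref{lem:noise}). Next, by~\eqref{eq:Qbound} and the bound on $\partial_sf_s$, the Riemann sum $\frac1N\sum_{k<n}\E_\pi u_k$ differs from $\int_0^t\E_\pi Q[f_s,\mu^N_s]\di s$ by at most $C\|\varphi\|_2/N$.

Multiplied by $\sqrt N$, each of these three errors is at most $C\theta_N\|\varphi\|_2$ in $L^2$. Thus \eqref{eq:telescope} becomes
\[
 \langle\varphi,\mu^N_t\rangle-\langle f_0,\mu^N_0\rangle=\int_0^t\Big(\langle\partial_sf_s,\mu^N_s\rangle+\alpha\,\E_\pi Q[f_s,\mu^N_s]\Big)\di s+\frac{M[u]+\rho}{\sqrt N},
\]
with $\rho$ as in the statement. By~\eqref{eq:mf} and the product rule, the same formula holds for $\bar\mu$ without the last term. Subtract the two formulas, insert~\eqref{eq:expand} and multiply by $\sqrt N$. The linear terms under the integral add up to $\langle\partial_sf_s+L_sf_s,\eta^N_s\rangle=0$, which leaves~\eqref{eq:identity}.
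\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\textit{First step - The fluctuations are bounded.}
The terms $\langle f_0,\eta^N_0\rangle$, $M[u]$ and $\rho$ in~\eqref{eq:identity} are at most $C\|\varphi\|_2$ in $L^2$, by~\ref{A3}, \eqref{eq:Qbound}, \eqref{eq:iso} and Lemma~\ref{lem:identity}. In the integral we use the trivial bound $|\langle\nabla f_s\cdot\nabla\sigma_x,\eta^N_s\rangle|\leq C\sqrt N\|\varphi\|_1$. Minkowski's inequality gives
\[
 \|\langle\varphi,\eta^N_t\rangle\|_{L^2}\leq C\|\varphi\|_2\Big(1+\int_0^ta(s)\di s\Big),\qquad a(s):=\E_\pi\|\langle\sigma_x,\eta^N_s\rangle\|_{L^2}\leq C\sqrt N .
\]
Taking $\varphi=\sigma_x$ and integrating against $\pi$, we get $a(t)\leq C+C\int_0^ta(s)\di s$ for all $t\leq T$. By Gronwall's lemma $a\leq C$ on $[0,T]$, and therefore
\begin{equation}\label{eq:apriori}
 \|\langle\varphi,\eta^N_t\rangle\|_{L^2}\leq C\|\varphi\|_2\qquad\text{for all }\varphi\in\mc C_b^\infty,\ t\leq T,\ N\geq1 .
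\end{equation}
In particular $\langle\varphi,\bar\mu_t\rangle$ is the $L^2$ limit of $\langle\varphi,\mu^N_t\rangle$. So $\bar\mu$ is unique, and it is the compactly supported solution built in Section~\ref{ssec:ass}.

\medskip
\textit{Second step - Reduction to independent variables.}
Fix $t$ and $\varphi$, and return to~\eqref{eq:identity}. By~\eqref{eq:apriori} and the Cauchy--Schwarz inequality, the term containing the integral is at most $CN^{-1/2}\|\varphi\|_3$ in $L^1$. We now replace $u_k$ by the deterministic function $\bar u_k:=Q[g_k,\bar\mu_{k/N}]$. From~\eqref{eq:Q},
\[
 \sqrt N\,|u_k-\bar u_k|(x,y)\leq C(1+|y|)\,|\langle\nabla g_k\cdot\nabla\sigma_x,\eta^N_{k/N}\rangle|+C\|\varphi\|_1|\langle\sigma_x,\eta^N_{k/N}\rangle| ,
\]
so \eqref{eq:iso} and~\eqref{eq:apriori} give $\|M[u]-M[\bar u]\|_{L^2}\leq CN^{-1/2}\|\varphi\|_3$. Up to an error of at most $C\theta_N\|\varphi\|_3$ in $L^1$, the variable $\langle\varphi,\eta^N_t\rangle$ is therefore equal to
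\begin{equation}\label{eq:sum}
 \frac1{\sqrt N}\sum_{i=1}^N\big(f_0(W_0^i)-\langle f_0,\mu_0\rangle\big)+\frac\alpha{\sqrt N}\sum_{k<n}\langle\bar u_k,\pi_k-\pi\rangle .
\end{equation}
These $N+n$ summands are centered. They are independent, because $B_k$ is independent of $\mc F_k$. Each has fourth moment at most $CN^{-2}\|\varphi\|_1^4$, by~\eqref{eq:Qbound} and the bound on $Y_k$. By~\eqref{eq:iso}, the variance of~\eqref{eq:sum} is
\[
 \Var_{\mu_0}(f_0)+\alpha^2\int_0^{n/N}\kappa_{\lfloor Ns\rfloor}\Var_\pi(\bar u_{\lfloor Ns\rfloor})\di s .
\]
For $0<s<t$ we have $\kappa_{\lfloor Ns\rfloor}\to\kappa$ and $\bar u_{\lfloor Ns\rfloor}\to Q[f_s,\bar\mu_s]$ pointwise, with the domination~\eqref{eq:Qbound}. Lyapunov's theorem and Slutsky's lemma give
\begin{equation}\label{eq:clt}
 \langle\varphi,\eta^N_t\rangle\xrightarrow[N\to\infty]{\mathscr L}\mc N(0,V_t(\varphi)),\qquad V_t(\varphi):=\Var_{\mu_0}(f_0)+\alpha^2\kappa\int_0^t\Var_\pi\big(Q[f_s,\bar\mu_s]\big)\di s .
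\end{equation}

\medskip
\textit{Third step - Convergence in $\HH$.}
By Lemma~\ref{lem:compact}, $\mu^N_t$ and $\bar\mu_t$ belong to $\HH$. Sum~\eqref{eq:sgd} over $k<n$. Since $\mu_0$ has compact support and $\sum_{k<n}\ve_k^i$ has law $\mc N(0,nI_d)$,
\[
 \E\max_{i\leq N}|W_n^i|\leq C+\frac CN\sum_{k<n}\E Y_k+N^{-\beta}\Big(\sum_{i=1}^N\E\Big|\sum_{k<n}\ve_k^i\Big|^4\Big)^{1/4}\leq C+CN^{3/4-\beta}\leq C .
\]
Given $\epsilon>0$, Markov's inequality provides $R$ such that, for every $N$, the measure $\eta^N_t$ is supported in $\{|w|\leq R\}$ with probability at least $1-\epsilon$. Applying~\eqref{eq:apriori} to the real and imaginary parts of $e_\omega$, we find
\[
 \sup_N\E\,F_R(\eta^N_t)\leq C_R\sum_{\omega\in\Z^d}(1+|\omega|)^{6-2J}<\infty .
\]
Hence, for $A$ large, $\eta^N_t$ lies in the relatively compact set of Lemma~\ref{lem:compact} with probability at least $1-2\epsilon$. The sequence $(\eta^N_t)_N$ is thus tight in $\HH$.

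Let $\zeta$ be a subsequential limit in law. By~\eqref{eq:clt}, $\langle\varphi,\zeta\rangle$ has law $\mc N(0,V_t(\varphi))$ for all $\varphi$ in the dense subspace $\mc C_b^\infty$ of $\mc H^{J,j_0}=\HH'$. This determines the characteristic functional of $\zeta$, hence its law. That law is centered Gaussian, since limits of centered real Gaussian variables are centered Gaussian. By Prokhorov's theorem the whole sequence converges to it, and we call the limit $\bar\eta_t$.

\medskip
\textit{Fourth step - The Delta method.}
Write $\Phi(\bar\mu_t+h)=\Phi(\bar\mu_t)+D\Phi(\bar\mu_t)h+\|h\|_\HH\,r(h)$, where $r(h)\to r(0)=0$ as $h\to0$. Then
\[
 \sqrt N\big(\Phi(\mu^N_t)-\Phi(\bar\mu_t)\big)=D\Phi(\bar\mu_t)\eta^N_t+\|\eta^N_t\|_\HH\;r\big(N^{-1/2}\eta^N_t\big).
\]
The last term tends to $0$ in probability, because $\|\eta^N_t\|_\HH$ is tight. As $D\Phi(\bar\mu_t)$ is linear and continuous, the first term converges in law to the centered Gaussian vector $D\Phi(\bar\mu_t)\bar\eta_t$, whose covariance matrix is the one stated. Slutsky's lemma concludes the proof.
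\end{proof}

\begin{proof}[Proof of Corollary~\ref{coro:cov}]
By~\eqref{eq:clt}, $\Var\langle\varphi,\bar\eta_t\rangle=V_t(\varphi)$ for $\varphi\in\mc C_b^\infty$. Both $f^\varphi$ and $Q[f^\varphi_s,\bar\mu_s]$ are linear in $\varphi$, so the formula follows by polarization.
\end{proof}

\begin{rmk}[The limit is that of \cite{DL}]
In \cite{DL}, $\bar\eta$ denotes the continuous process to which the paths $\eta^N$ converge in law. Its value at time $t$ is then the limit in law of $\eta^N_t$, so it has the law found above.

The process is also described there by a stochastic equation, and the agreement can be checked directly from that description. Suppose that $\eta$ is a continuous $\HH$-valued process with
\[
 \langle g,\eta_s\rangle=\langle g,\eta_0\rangle+\int_0^s\langle L_rg,\eta_r\rangle\di r+\langle g,\mathscr G_s\rangle,\qquad g\in\mc C_b^\infty .
\]
Here $\langle g,\eta_0\rangle$ has law $\mc N(0,\Var_{\mu_0}(g))$. The process $\mathscr G$ is centered Gaussian with independent increments, is independent of $\eta_0$ (see \cite[Definition~2 and Remark~5]{DGLMNS}), and satisfies $\Var\langle g,\mathscr G_s\rangle=\alpha^2\kappa\int_0^s\Var_\pi(Q[g,\bar\mu_r])\di r$. Telescoping $\langle f_s,\eta_s\rangle$ along a partition $(s_j)$ of $[0,t]$ gives
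\[
 \langle\varphi,\eta_t\rangle=\langle f_0,\eta_0\rangle+\sum_j\langle f_{s_j},\mathscr G_{s_{j+1}}-\mathscr G_{s_j}\rangle+\sum_j\int_{s_j}^{s_{j+1}}\big(\langle L_rf_{s_j},\eta_r\rangle-\langle L_rf_r,\eta_{s_{j+1}}\rangle\big)\di r .
\]
As the mesh tends to $0$, the last sum vanishes almost surely, by continuity of $\eta$ in $\HH$ and of $f$ in $\mc C_b^{J+1}$. The rest is centered Gaussian, with variance tending to $V_t(\varphi)$. Thus $\eta_t$ has the law of $\bar\eta_t$.
\end{rmk}

\appendix

\section{Auxiliary results}\label{app}

\subsection{The noise term under coordinatewise independence}

In \cite{DGLMNS} the vector $\ve_k:=(\ve_k^i)_{i\leq N}\in\R^{Nd}$ is assumed independent of $\mc F_k$, and then this subsection is not needed. The wording of \cite{DL}, kept in~\ref{A4}, asks this only of each $\ve_k^i$ separately. The next lemma covers that reading.

\begin{lemma}\label{lem:noise}
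The sum $S$ in~\eqref{eq:S} satisfies $\|S\|_{L^2}\leq CN^{5/4}\|\varphi\|_2$.
\end{lemma}

\begin{proof}
We may assume $\|\varphi\|_2=1$. Let $z_k:=(\nabla g_k(W_k^i))_{i\leq N}$, so that $|z_k|^2\leq CN$. By~\ref{A4}, $\E[z_k\cdot\ve_k\mid\mc F_k]=0$, hence $\E S^2=\sum_{k<n}\E(z_k\cdot\ve_k)^2$. Split $\{0,\dots,n-1\}$ into at most $C\sqrt N$ intervals $I$ of at most $\lceil\sqrt N\rceil$ integers each.

Let $k\in I$ and $q:=\min I$. By~\eqref{eq:sgd}, $\|W_k^i-W_q^i\|_{L^4}\leq C(N^{-1/2}+N^{1/4-\beta})\leq CN^{-1/2}$. By Lemma~\ref{lem:backward}, $\|g_k-g_q\|_1\leq CN^{-1/2}$. Each coordinate of $z_k-z_q$ is therefore at most $CN^{-1/2}$ in $L^4$, and Hölder's inequality gives $\E((z_k-z_q)\cdot\ve_k)^2\leq CN$.

Moreover, $\sum_{k\in I}(z_q\cdot\ve_k)^2\leq|z_q|^2\|\Gamma\|_{\rm op}$, where $\Gamma:=(\ve_k\cdot\ve_l)_{k,l\in I}$. Every entry of $\Gamma-Nd\,\mathrm{Id}$ has second moment at most $2Nd$. Bounding the operator norm of this difference by the Euclidean norm of its entries, we get $\E\|\Gamma\|_{\rm op}\leq Nd+|I|\sqrt{2Nd}\leq CN$. Each interval thus contributes at most $CN^2$ to $\E S^2$, and $\E S^2\leq CN^{5/2}$.
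\end{proof}

\subsection{The local identifiability criterion}

The other theorem of \cite{DL} is proved there through the constant rank theorem. For completeness we note that the classical argument for functional dependence, which changes coordinates in the source space only, is enough. We claim no novelty for it.

\begin{prop}
Let $\Phi$ and $\Theta$ be $\mc C^1$ maps from a neighborhood of $\mu_*\in\HH$ into $\R^p$ and $\R^\ell$ respectively, with $D\Phi$ of constant rank $r$. Then $\Theta=F\circ\Phi$ near $\mu_*$, for some $\mc C^1$ map $F$ defined near $\Phi(\mu_*)$ in $\R^p$, if and only if $\Ker D\Phi(\mu)\subset\Ker D\Theta(\mu)$ for all $\mu$ near $\mu_*$.
\end{prop}

\begin{proof}
Necessity is the chain rule. For sufficiency, choose a linear map $\Lambda:\R^p\to\R^r$ that is bijective on the range of $D\Phi(\mu_*)$, and set $\psi:=\Lambda\circ\Phi$. Near $\mu_*$ the differential $D\psi$ is onto. Its kernel contains that of $D\Phi$, and both have codimension $r$, so they coincide.

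Let $\Pi$ be the orthogonal projection onto $E:=\Ker D\psi(\mu_*)$. The map $\Psi:=(\psi,\Pi)$, with values in $\R^r\times E$, has an invertible differential at $\mu_*$. By the inverse function theorem, it is a $\mc C^1$ diffeomorphism from a small neighborhood of $\mu_*$ onto a product of open balls $O\times O'$. Since $\psi(\Psi^{-1}(u,v))=u$, the derivative $\partial_v\Psi^{-1}$ takes values in $\Ker D\psi\subset\Ker D\Theta$. As $O'$ is convex, $\Theta(\Psi^{-1}(u,v))$ is a $\mc C^1$ function $G(u)$ of $u$ alone. Take $F:=G\circ\Lambda$ on $\Lambda^{-1}(O)$.
\end{proof}

\end{document}
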